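# Triple Difference-in-Differences with Several Sets of Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple difference-in-differences estimates are often reported under several sets of controls. We ask what follows if the identifying assumption holds for all of them and both groups are treated. The estimates need not agree, but together the specifications can identify effects that none identifies alone. For any collection of sets of discrete controls, and almost every covariate distribution, we compute the dimension of the identified set and determine whether the collection is testable. Suppose that control $j$ takes $m_j$ values and that the assumption holds for every nonempty set of controls. Then the difference between the groups' average effects on the treated is generically identified if and only if $\prod_j(1+1/m_j)\ge 2$. Continuous controls contribute a factor of one. We also provide an estimator and a specification test.

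---

A triple difference-in-differences (TDID) study often presents a table whose columns use different controls. Each column rests on its own assumption: given those controls, the bias in parallel trends is the same in two groups, A and B. Leventer (2025) observes that such columns are hard to compare when both groups are treated. Without controls, the design targets the difference between the groups' average treatment effects on the treated (ATTs), which we call the *gap*. With controls, it identifies a reweighted contrast that changes with the control set. This paper asks what the columns identify jointly, and whether the data can contradict them.

The question has content because covariate imbalance acts like an instrument. Consider the effect of parenthood on mothers and on fathers, with a college indicator as the only control. Suppose the assumption holds both with and without this control. By the Oaxaca–Blinder identity, the difference between the two columns is the gender difference in college attainment multiplied by the college gradient in the effect on fathers. If attainment differs, that gradient is identified. Neither column identifies it alone.

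We obtain two main results. The first covers every table built from discrete controls. One formula, involving only the control sets and the number of values of each control, gives the dimension of the identified set of conditional effects. It also decides whether the table is testable and whether it identifies the gap.

The second result is a threshold. Let $\kappa=\prod_j(1+1/m_j)$, and suppose the assumption holds for every nonempty set of controls, though perhaps not unconditionally. For generic covariate distributions, the gap is identified exactly when $\kappa\ge2$. Two binary controls suffice. Three controls coded in quartiles do not, and neither does any number of continuous controls. With discrete controls, the same threshold determines whether any table can be refuted.

Olden and Møen (2022) formalize TDID without covariates. Leventer (2025), Ortiz-Villavicencio and Sant'Anna (2025) and Akbari, Kiyavash and Ghassami (2025) add covariates. Caron (2025) and Zhang, Qin and Xu (2026) distinguish the gap from its covariate-controlled counterpart. Those results use one conditioning set at a time. Lu and White (2014) and Su and Henckel (2022) test several specifications jointly, but their specifications share one target, which ours do not. To our knowledge, the joint identifying content of several TDID control sets has not been characterized. The question is similar in spirit to the one Roth and Sant'Anna (2023) ask about functional form.

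Our proofs use rigidity theory. We show that the identifying equations form a rigidity matrix in the sense of Develin, Martin and Reiner (2007), who extend the theorem of Laman (1970) from graphs to vector configurations; see also Bernstein (2022). We borrow their independence criterion, along with the classical decomposition into rigid components (Lovász and Yemini, 1982). The new steps are the reduction, the determination of the components for tables of controls, and the resulting formulas and thresholds.

Section 1 sets up the problem. Section 2 gives the identification results and Section 3 the estimator and test. Section 4 treats two common table layouts, and Section 5 concludes.

## 1 Notation and Setup

We use the two-period panel of Leventer (2025). A unit has a group $G\in\{a,b\}$, an eligibility date $E\in\{2,\infty\}$, and controls $X=(X_1,\dots,X_k)$. Nobody is treated in period 1, and $W$ is treatment status in period 2. Potential outcomes $Y_t(0),Y_t(1)$ are real and integrable, and $Y_t=Y_t(W)$.

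**Assumption 1 (Both Groups Treated).** $W=1_{\{E=2\}}$.

Except in Theorem 3, $X_j$ takes values in $\{1,\dots,m_j\}$ with $2\le m_j<\infty$, and $\mathcal X$ is the product of these sets. For $S\subseteq[k]=\{1,\dots,k\}$, put $N_S=\prod_{j\in S}m_j$. Write $N=N_{[k]}$.

The *strata* of a control set $S$ are the $N_S$ sets $\{x\in\mathcal X:x_S=y\}$. The only stratum of $\emptyset$ is $\mathcal X$. A *table* $\mathcal F$ is a nonempty collection of control sets. We write $\mathcal B(\mathcal F)$ for the family of all their strata, which has $s(\mathcal F)=\sum_{S\in\mathcal F}N_S$ members.

The *design* is the distribution of $(G,E,X)$. Let $P$ and $Q$ be the distributions of $X$ among the treated units of groups A and B. Let $P_\infty$ and $Q_\infty$ be their counterparts among the never-eligible units.

## 2 Identification

We define the estimands, state the assumptions, and then give the results. Appendix A contains the proofs, and Appendix B works through a numerical example.

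### 2.1 Estimands

For a stratum $B$, let
$$CATT(g,B)=\mathbb E[Y_2(1)-Y_2(0)\mid G=g,E=2,X\in B].$$
We write $CATT(g,x)$ when $B=\{x\}$ and $ATT(g)$ when $B=\mathcal X$. Our targets are the $2N$ conditional effects $CATT(g,x)$ and the gap
$$\Delta=ATT(a)-ATT(b).$$

The observable difference-in-differences in $B$ is
$$D(g,B)=\mathbb E[Y_2-Y_1\mid G=g,E=2,X\in B]-\mathbb E[Y_2-Y_1\mid G=g,E=\infty,X\in B].$$
The triple difference is $\theta_B=D(a,B)-D(b,B)$. Leventer's reweighted estimand for the control set $S$ is $\tau(S)=\sum_B P(B)\theta_B$, summed over the strata of $S$.

### 2.2 Identification Assumptions

**Assumption 2 (No Anticipation).** $\mathbb E[Y_1-Y_1(0)\mid G=g,E=2,X=x]=0$ for all $g,x$.

**Assumption 3 (Overlap).** $\Pr(G=g,E=e,X=x)>0$ for all $g,e,x$.

Define the bias in parallel trends, $\delta(g,B)$, by replacing $Y_t$ with $Y_t(0)$ in $D(g,B)$. Call $S$ *valid* if $\delta(a,B)=\delta(b,B)$ for every stratum $B$ of $S$. This is Leventer's group-invariance assumption with covariates $X_S$.

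**Assumption 4 (Valid Table).** Every $S\in\mathcal F$ is valid.

A researcher who reads every column causally maintains Assumption 4. It holds, for example, if the unconditional assumption holds and mean untreated trends do not depend on $X$ given $(G,E)$. It places no restriction on treatment effects.

### 2.3 Identification Results

For functions $u,v$ on $\mathcal X$, define
$$L_B(u,v)=\mathbb E_P[u(X)\mid X\in B]-\mathbb E_Q[v(X)\mid X\in B].$$
Let $M$ be the $s(\mathcal F)\times2N$ matrix with rows $L_B$, $B\in\mathcal B(\mathcal F)$. Let $M_\infty$ be the same matrix built from $(P_\infty,Q_\infty)$. Stack the triple differences in $\theta$, and stack the means $\mathbb E[Y_2-Y_1\mid G=g,E=e,X=x]$ over $(g,x)$ in $\mu_e$. Then
$$\theta=M\mu_2-M_\infty\mu_\infty. \tag{1}$$

**Lemma 1.** *Under Assumptions 1–4, the sharp identified set for $(CATT(a,\cdot),CATT(b,\cdot))$ is $\{(u,v):M(u,v)=\theta\}$. The observed distribution is compatible with the assumptions if and only if this set is nonempty.*

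Call a table *testable* at a design if some distribution of observed outcomes makes this set empty. The next lemma shows that comparing the reported estimates is not a test.

**Lemma 2.** *For almost every design, every vector in $\mathbb R^{2^k}$ equals $(\tau(S))_{S\subseteq[k]}$ in some population in which all control sets are valid.*

The *complete table* consists of all $2^k$ control sets. Call a design *generic* if, for the complete table, every submatrix of $[M,M_\infty]$ has the largest rank that it attains over all designs. Minors are rational functions of the design, so the other designs form a closed set of Lebesgue measure zero.

For a table $\mathcal G$, let
$$d(\mathcal G)=\sum_{U:\ U\subseteq S\text{ for some }S\in\mathcal G}\ \prod_{j\in U}(m_j-1).$$
This is the number of coefficients in a regression saturated in each $S\in\mathcal G$. Let $\cap\mathcal G$ be the set of controls common to all members of $\mathcal G$. Define
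$$\rho(\mathcal F)=\min\sum_{i}\big(2d(\mathcal G_i)-N_{\cap\mathcal G_i}\big), \tag{2}$$
where the minimum is over all partitions of $\mathcal F$ into subtables $\mathcal G_i$.

**Theorem 1.** *Under Assumptions 1–4 and a generic design, $M$ has rank $\rho(\mathcal F)$. Moreover:*

*(i) The identified set of conditional effects is an affine space of dimension $2N-\rho(\mathcal F)$.*

*(ii) The table is testable if and only if $\rho(\mathcal F)<s(\mathcal F)$.*

*(iii) The gap is identified if and only if some subtable $\mathcal G\subseteq\mathcal F$ has $\rho(\mathcal G)=2d(\mathcal G)-1$. Otherwise its identified set is $\mathbb R$.*

Adding the same constant to $u$ and $v$ changes no $L_B$, so the dimension in (i) is at least one. When it equals one, we call the table *rigid*. A rigid table identifies every contrast $CATT(g,x)-CATT(g',x')$, within and across groups. The single column $S=[k]$, by comparison, leaves $N$ dimensions free.

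Counting equations and unknowns does not give (2). With $(m_1,m_2,m_3)=(2,2,10)$, the complete table has 99 equations in 80 unknowns, yet its identified set has dimension three. This follows from the next theorem.

**Theorem 2.** *Let $\kappa=\prod_{j=1}^k(1+1/m_j)$. Under Assumptions 1–4 and a generic design, the complete table has rank*
$$\min_{U\subseteq[k]}\ (2N_U-1)\prod_{j\notin U}(m_j+1). \tag{3}$$

*(i) If $\kappa<2$, no table is testable. For every table $\mathcal F$, the contrasts $CATT(a,B)-CATT(b,B)$ over strata $B\notin\mathcal B(\mathcal F)$ are jointly unrestricted. In particular, no table that omits $\emptyset$ identifies the gap.*

*(ii) If $\kappa\ge2$, the complete table is testable, and the table of all nonempty control sets identifies the gap. If the $m_j$ are also equal, both tables are rigid.*

Part (ii) does not work by making the unconditional assumption true. In Appendix B, all nonempty control sets are valid and the unconditional triple difference is biased. The gap is recovered nonetheless.

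With a common number of values $m$, the threshold is $k\ge\log2/\log(1+1/m)$. It takes two binary controls, four controls in quartiles, or eight in deciles. The limiting case $m_j=\infty$ behaves as the formula suggests.

**Theorem 3.** *Let some controls take values in $[0,1]$, and compute $\kappa$ over the discrete controls only. Let $X$ have a positive continuous density given each $(G,E)$, with respect to the product of Lebesgue and counting measures. Suppose Assumptions 1 and 2 hold and every nonempty control set is valid, with equalities holding almost everywhere. Then there is a set of density pairs for $(P,Q)$, open and dense in the supremum norm, on which the gap is identified if and only if $\kappa\ge2$.*

## 3 Estimation

We return to discrete controls. Let $\beta$ collect the design probabilities, $\mu_2$ and $\mu_\infty$. A hat denotes evaluation at the sample frequencies and sample means, and $+$ denotes the Moore–Penrose inverse.

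When the gap is identified, it equals $L_{\mathcal X}M^+\theta$. This suggests the estimator
$$\widehat\Delta=\widehat L_{\mathcal X}\widehat M^+\widehat\theta .$$

For a test, let $\Pi$ project orthogonally onto the orthogonal complement of the column space of $M$ within that of $[M,M_\infty]$. Put $\nu=\operatorname{rank}\Pi$ and $\xi=\Pi\theta$. By (1), $\xi$ is the residual from regressing $\theta$ on $M$. By Lemma 1, the restriction $\xi=0$ exhausts the testable content of the table. Let $\widehat\Omega$ be the delta-method estimate of the asymptotic variance of $\widehat\xi$, and set
$$J_n=n\,\widehat\xi^{\,\top}(\widehat\Pi\widehat\Omega\widehat\Pi)^+\widehat\xi .$$

**Theorem 4.** *Consider $n$ independent draws from a population with a generic design that satisfies Assumptions 1–3. Suppose $Y_2-Y_1$ has finite, positive variance given each $(G,E,X)$.*

*(i) If the table is valid and identifies the gap, then $\sqrt n(\widehat\Delta-\Delta)$ is asymptotically normal with mean zero.*

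*(ii) If the table is testable, then $\nu\ge1$ and $\operatorname{rank}\widehat\Pi=\nu$ with probability tending to one. Under Assumption 4, $J_n$ converges in distribution to $\chi^2_\nu$. If the observed distribution is incompatible with Assumption 4, then $J_n\to\infty$ in probability.*

No threshold is needed to estimate the ranks. The sample frequencies form a design themselves, so the estimated matrices obey the same rank bounds as the population matrices.

## 4 Application to Common Tables

A *sequential* table adds controls in blocks, $S_1\subsetneq\dots\subsetneq S_\ell$. The *leave-one-out* table, for $k\ge2$, consists of $[k]$ and the $k$ sets that drop one control. Both corollaries assume the conditions of Theorem 1.

**Corollary 1.** *A sequential table is never testable. It identifies the gap if and only if $S_1=\emptyset$. It is rigid if and only if all controls are binary and are added one at a time, from none to all.*

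**Corollary 2.** *The leave-one-out table has an identified set of dimension*
$$\max_{T\subseteq[k]}\Big\{N_T-\sum_{j\in T}N/m_j\Big\}.$$
*It is testable if and only if $\sum_j1/m_j\ge1$. If all $m_j$ equal $m$, it is rigid if and only if $k\ge m$.*

Adding dummies one at a time therefore pins down all effect heterogeneity, while leaving no restriction for the data to check. Table 1 evaluates the formulas for three controls.

**Table 1: Dimension of the Identified Set**

| $(m_1,m_2,m_3)$ | $\kappa$ | All controls only | Sequential | Leave-one-out | Complete |
|---|---|---|---|---|---|
| (2, 2, 2) | 3.38 | 8 | 1 | 1† | 1† |
| (3, 3, 3) | 2.37 | 27 | 14 | 1† | 1† |
| (4, 4, 4) | 1.95 | 64 | 43 | 16 | 3 |
| (2, 2, 10) | 2.48 | 40 | 33 | 6† | 3† |

*Notes:* † marks a testable table. The sequential table is $\emptyset,\{1\},\{1,2\},\{1,2,3\}$.

## 5 Conclusion

When both groups are treated, the columns of a TDID table are equations in the same unknown effects. We have determined the generic rank of these equations for every table of discrete controls. The results offer a route to the difference in ATTs. They also measure how much is assumed when every column is read causally. Four remarks bear on their use.

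**Remark 1 (What to test).** By (1), $\xi=-\Pi M_\infty\mu_\infty$. The testable restrictions involve the design and the outcomes of never-eligible units, but no outcome of a treated unit. Coefficient stability is a proper check when only group A is treated, since every valid column then identifies $ATT(a)$. Lemma 2 shows that it is not one here.

**Remark 2 (Controls added for precision).** Leventer (2025) notes that controls cause no bias if the bias in parallel trends does not vary with them. Rigid tables give a converse. Suppose that never-eligible trends do not depend on $X$, or that $E$ is independent of $X$ given $G$. Then $\delta(g,B)$ is the average of $\delta(g,x)$ over the treated units of group $g$ in $B$. Hence $(\delta(a,\cdot),\delta(b,\cdot))$ lies in the kernel of $M$, and a valid rigid table forces the bias to be a single constant.

**Remark 3 (Exceptional designs).** Genericity cannot be dropped. Let $k=2$, $P=P_1\otimes P_2$ and $Q=Q_1\otimes Q_2$, and let the three nonempty control sets be valid. View the triple differences for $S$ as a function $\theta^S$ of $x_S$. Substituting $\theta_B=L_B(u,v)$ and cancelling terms gives
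$$\Delta=\int\theta^{\{1\}}\,dP_1-\int\theta^{\{1,2\}}\,d(P_1\otimes Q_2)+\int\theta^{\{2\}}\,dQ_2,$$
whatever the value of $\kappa$. Lemma 1 applies to every discrete design, generic or not.

**Remark 4 (Scope).** Our specifications are saturated and outcomes are unrestricted. Bounds on outcomes or on effects would add information. Theorem 4 is pointwise in the design. Since the additional identification comes from imbalance, it may be weak when $P$ is close to $Q$.

## Appendix A: Proofs

**Proof of Lemma 1.** Assumptions 1 and 2 give $D(g,B)=CATT(g,B)+\delta(g,B)$. With $u=CATT(a,\cdot)$ and $v=CATT(b,\cdot)$, iterated expectations yield
$$\delta(a,B)-\delta(b,B)=\theta_B-L_B(u,v). \tag{4}$$
This proves necessity.

Conversely, let $(u,v)$ solve the equations. Put $Y_1(0)=Y_1(1)=Y_1$ and $Y_2(1)=Y_2$. Put $Y_2(0)=Y_2-Wu(X)$ in group A and $Y_2(0)=Y_2-Wv(X)$ in group B. This population reproduces the data, satisfies Assumption 2, and has conditional effects $(u,v)$. By (4), it satisfies Assumption 4. ∎

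**Proof of Lemma 2.** Set all untreated and first-period outcomes to zero, so that every control set is valid. Take $u=0$. Then $\tau(S)=-\mathbb E_Q[\lambda_Sv]$, where $\lambda_S(x)=P(X_S=x_S)/Q(X_S=x_S)$. It suffices that the $2^k$ functions $\lambda_S$ be linearly independent.

If $P$ and $Q$ are product distributions with $P_j\ne Q_j$ for all $j$, these functions are the tensor products of the linearly independent pairs $\{1,P_j/Q_j\}$. Some maximal minor is therefore a nonzero rational function of the design, and it vanishes only on a null set. ∎

The theorems require two auxiliary lemmas. For $f\in\mathbb R^{\mathcal X}$, write $f(B)=\sum_{x\in B}f(x)$. After the change of variables $f(x)=P(x)u(x)$ and $h(x)=Q(x)v(x)$, the row $L_B$ is a positive multiple of
$$R_B(f,h)=Q(B)f(B)-P(B)h(B).$$
For a family $\mathcal C$ of strata, let $r(\mathcal C)$ be the rank of their indicator vectors. Let $\operatorname{rk}(\mathcal C)$ be the rank of the forms $R_B$, $B\in\mathcal C$.

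**Lemma 3** (Develin, Martin and Reiner, 2007, Corollary 6.6). *At every design, $\operatorname{rk}(\mathcal C)\le2r(\mathcal C)-1$ for nonempty $\mathcal C$. At a generic design, the forms $R_B$, $B\in\mathcal C$, are independent if and only if $|\mathcal C'|\le2r(\mathcal C')-1$ for every nonempty $\mathcal C'\subseteq\mathcal C$.*

**Proof.** For completeness we give the standard argument (cf. Whiteley, 1996). The forms depend on $(f,h)$ only through $(f(B),h(B))_{B\in\mathcal C}$, which ranges over a space of dimension $2r(\mathcal C)$. They vanish at the nonzero point $(P(B),Q(B))_{B\in\mathcal C}$. This gives the bound and the necessity of the count.

For sufficiency we use the theorem of Edmonds (1965): a finite family of vectors splits into two independent families if every subfamily has size at most twice its rank. Fix $B_0\in\mathcal C$ and duplicate it. By the count, the indicators of the enlarged family split into independent families $I_1$ and $I_2$. Each contains one copy of $B_0$.

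Consider the forms $f(B)-\sigma_Bh(B)$, $B\in\mathcal C$, together with $h(B_0)$. Put $\sigma_B=0$ on $I_1$, and let $\sigma_B\to\infty$ on $I_2\setminus\{B_0\}$. After rescaling, the forms converge to $f(B)$, $B\in I_1$, and $h(B)$, $B\in I_2$, which are independent. So the forms are independent for all $\sigma$ outside the zero set of a nonzero polynomial. Choose one $\sigma$ that works for every $B_0$.

The space $\{(f,h):f(B)=\sigma_Bh(B)\text{ for all }B\in\mathcal C\}$ then lies in none of the hyperplanes $h(B_0)=0$. It therefore contains a point $(p,q)$ with $q(B)\ne0$ for all $B\in\mathcal C$. With $(p,q)$ in place of $(P,Q)$, the forms $R_B=q(B)\{f(B)-\sigma_Bh(B)\}$ are independent.

Thus some maximal minor is a nonzero polynomial in $(p,q)$, and it is nonzero at some positive pair. Normalizing $p$ and $q$ to sum to one only rescales columns. Independence holds at some design, and hence at every generic design. ∎

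Fix a generic design. Call a nonempty family *tight* if $\operatorname{rk}(\mathcal C)=2r(\mathcal C)-1$. A *circuit* is a minimal family whose forms are dependent. The *components* of a family $\mathcal B$ are its maximal tight subfamilies.

**Lemma 4.**

*(a) A circuit is tight. Deleting any one member leaves a tight family whose indicators have the same span.*

*(b) The components $\mathcal C_i$ partition $\mathcal B$, and $\operatorname{rk}(\mathcal B)=\sum_i(2r(\mathcal C_i)-1)$.*

*(c) A permutation of $\mathcal B$ that preserves $r$ maps circuits to circuits and components to components.*

*(d) A tight family cannot be split into two nonempty subfamilies with disjoint unions.*

**Proof.** (a) Every nonempty proper subfamily of a circuit $\mathcal C$ satisfies the count in Lemma 3, so $|\mathcal C|\ge2r(\mathcal C)$. For $B\in\mathcal C$,
$$2r(\mathcal C)-1\le|\mathcal C|-1=\operatorname{rk}(\mathcal C)=\operatorname{rk}(\mathcal C\setminus\{B\})\le2r(\mathcal C\setminus\{B\})-1.$$
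Since $r(\mathcal C\setminus\{B\})\le r(\mathcal C)$, equality holds throughout.

(b) By the first paragraph of the proof of Lemma 3, $\mathcal C$ is tight exactly when every solution of $R_B=0$, $B\in\mathcal C$, satisfies
$$(f(B),h(B))=c\,(P(B),Q(B))\quad\text{for all }B\in\mathcal C \tag{5}$$
with a single constant $c$. Singletons are tight. If two tight families share a stratum, their constants agree, so their union is tight. Hence the components partition $\mathcal B$.

By (a), each circuit lies in one component. A union of bases of the components is therefore independent, which gives the formula.

(c) By Lemma 3, the function $r$ determines $\operatorname{rk}$.

(d) Across such a split $r$ is additive. Applying the bound of Lemma 3 to each part would give $\operatorname{rk}(\mathcal C)\le2r(\mathcal C)-2$. ∎

**Proof of Theorem 1.**

*Upper bound on the rank.* Let $\mathcal G$ be a subtable and $T=\cap\mathcal G$. Consider the products $\prod_{j\in U}1_{\{x_j=l_j\}}$, with all $l_j\ge2$ and $U$ contained in a member of $\mathcal G$. They form a basis for the span of the indicators of $\mathcal B(\mathcal G)$, so $r(\mathcal B(\mathcal G))=d(\mathcal G)$.

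Each stratum of $\mathcal G$ lies in one slice $\{x_T=y\}$. Let $\mathcal B(\mathcal G,y)$ be the strata in that slice. The $N_T$ slices are disjoint and differ only by relabeling, so $r(\mathcal B(\mathcal G,y))=d(\mathcal G)/N_T$. Therefore
$$\sum_y\big(2r(\mathcal B(\mathcal G,y))-1\big)=2d(\mathcal G)-N_T. \tag{6}$$
Lemma 3 and subadditivity of rank give $\operatorname{rank}M\le\rho(\mathcal F)$.

*The components.* Let $\mathcal C$ be a component of $\mathcal B(\mathcal F)$. Let $\mathcal G$ consist of the control sets with a stratum in $\mathcal C$, and put $T=\cap\mathcal G$. By Lemma 4(d), $\mathcal C\subseteq\mathcal B(\mathcal G,y)$ for a single $y$.

Take $j\notin T$. Some stratum in $\mathcal C$ does not restrict $x_j$. Any relabeling of the values of $X_j$ fixes this stratum, permutes $\mathcal B(\mathcal F)$ and preserves $r$. By Lemma 4(b) and (c), it maps $\mathcal C$ to itself. For each $S\in\mathcal G$, compositions of these relabelings act transitively on the strata of $S$ in the slice. Hence $\mathcal C=\mathcal B(\mathcal G,y)$.

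Relabeling the controls in $T$ shows that every $\mathcal B(\mathcal G,y')$ is a component too. The subtables obtained from the components thus partition $\mathcal F$. By Lemma 4(b) and (6), the rank of $M$ equals the sum in (2) for this partition. So $\operatorname{rank}M=\rho(\mathcal F)$, and Lemma 1 gives (i).

*Part (ii).* The means in (1) are unrestricted, so the table is testable exactly when $\operatorname{rank}[M,M_\infty]>\operatorname{rank}M$. This fails if $\rho(\mathcal F)=s(\mathcal F)$.

Otherwise take $w\ne0$ with $w^\top M=0$, and a point $x$ in a stratum on which $w$ is nonzero. The entry of $w^\top M_\infty$ indexed by $(a,x)$ is
$$P_\infty(x)\sum_{B\ni x}\frac{w_B}{P_\infty(B)}.$$
The linear forms $P_\infty(B)$ are pairwise nonproportional, so the terms have poles on distinct hyperplanes and cannot cancel. The entry is homogeneous of degree zero, and is therefore nonzero at some positive probability vector $P_\infty$. Thus $\operatorname{rank}[M,M_\infty]>\rho(\mathcal F)$ at some design, and hence at every generic design.

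*Part (iii).* We have $\Delta=L_{\mathcal X}(u,v)$. On the identified set, this functional is constant if $L_{\mathcal X}$ lies in the row space of $M$. Otherwise it takes every real value.

Suppose $\rho(\mathcal G)=2d(\mathcal G)-1$, so that $\mathcal B(\mathcal G)$ is tight. Summing (5) over the strata of one $S\in\mathcal G$ shows that $L_{\mathcal X}$ vanishes on the kernel of $M$.

Conversely, let $L_{\mathcal X}$ lie in the row space. If $\emptyset\in\mathcal F$, take $\mathcal G=\{\emptyset\}$. If not, some circuit in $\mathcal B(\mathcal F)\cup\{\mathcal X\}$ contains $\mathcal X$. By Lemma 4(a), deleting $\mathcal X$ leaves a tight family whose span contains the indicator of $\mathcal X$. The component $\mathcal B(\mathcal G,y)$ that contains this family must cover $\mathcal X$. So $\cap\mathcal G=\emptyset$, and $\mathcal B(\mathcal G)$ is tight. ∎

**Proof of Theorem 2.** The complete table has an additional symmetry: omitting a control can be exchanged with fixing it at any one value.

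Index the strata by words $z\in\prod_j\{0,1,\dots,m_j\}$, where $z_j=0$ means that $x_j$ is unrestricted. In $\mathbb R^{m_j}$, let $e_1,\dots,e_{m_j}$ be the standard basis and put $e_0=-\sum_{l\ge1}e_l$. Up to sign, the indicator of $z$ is $e_{z_1}\otimes\dots\otimes e_{z_k}$.

The only linear relation among $e_0,\dots,e_{m_j}$ is that they sum to zero. Every permutation of them is therefore induced by an invertible linear map. Consequently, permutations of the $k$ alphabets preserve $r$. They act transitively on the strata.

Let $\mathcal C$ be a component, and let $U$ be the set of positions at which its words do not all agree. For $j\in U$, choose $z,z'\in\mathcal C$ with $z_j\ne z_j'$. A permutation of the $j$th alphabet that fixes $z_j$ or $z'_j$ fixes a member of $\mathcal C$, and so preserves $\mathcal C$. These permutations include every transposition except $(z_j\ z_j')$. The alphabet has at least three letters, so they generate its full symmetric group.

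It follows that $\mathcal C$ consists of all words with prescribed letters outside $U$. By transitivity, the components are the $\prod_{j\notin U}(m_j+1)$ families of this form. Each has $r=N_U$. By Lemma 4(b), the rank equals the term in (3) for this $U$. For any other $U$, the corresponding partition gives an upper bound by Lemma 3. This proves (3).

The number of strata is $\prod_j(m_j+1)$. The rows are therefore dependent exactly when $2N_U-1<\prod_{j\in U}(m_j+1)$ for some $U$. Both sides are integers, so this means $\prod_{j\in U}(1+1/m_j)\ge2$. Such a $U$ exists exactly when $\kappa\ge2$.

If $\kappa<2$, all rows $L_B$ of the complete table are independent. Part (i) then follows from Lemma 1.

If $\kappa\ge2$, the complete table is testable by Theorem 1(ii), and it contains a circuit. By transitivity and Lemma 4(c), some circuit contains the stratum $\mathcal X$. So $L_{\mathcal X}$ is a combination of the other rows. The nonempty control sets thus identify the gap, and their table has the same rank as the complete table.

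Finally, let all $m_j=m$. The function $i\mapsto\log(2m^i-1)+(k-i)\log(m+1)$ is concave on $[0,k]$, so its minimum is at an endpoint. Hence (3) equals $\min\{(m+1)^k,\,2m^k-1\}$. This is $2N-1$ when $\kappa\ge2$. ∎

**Proof of Theorem 3.** Let $K$ index the continuous controls. Let $p,q$ be the densities of $P,Q$, with marginals $p_S,q_S$ and $p_\emptyset=q_\emptyset=1$.

We use one observation twice. Consider a determinant whose entries are linear in $(p,q)$ and continuous in the supremum norm. If it is nonzero at one pair $(p^*,q^*)$ of nonnegative continuous densities, then it is nonzero on an open dense set of positive pairs. Openness is clear. For density, note that along the segment from any pair to $(p^*,q^*)$, the determinant is a nonzero polynomial in the mixing weight.

*Case $\kappa\ge2$.* Use only the nonempty sets of discrete controls. By Theorem 2, their forms $R_B$ generically attain the largest possible rank of the complete discrete table. Wherever they attain that rank, they span $R_{\mathcal X}$ and so identify the gap. Apply the observation to a nonzero minor of that order.

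*Case $\kappa<2$.* Choose $m\ge2$ with $\kappa(1+1/m)^{|K|}<2$. Form a finite grid $\Gamma$ from $m$ points of $(0,1)$ for each continuous control and all values of each discrete control. For each grid stratum $B=\{z\in\Gamma:z_S=y\}$, $S\subseteq[k]$, consider the form
$$q_S(y)f(B)-p_S(y)h(B),\qquad f,h\in\mathbb R^\Gamma. \tag{7}$$

We claim that these forms are independent on an open dense set of pairs. For each of the $m$ points, choose a continuous density on $[0,1]$ that equals one there and zero at the other $m-1$ points. Take $(P^*,Q^*)$ from a generic design on $\Gamma$. Replace each point mass by the product of these densities in the continuous coordinates. The resulting densities satisfy $p^*_S(y)=P^*(B)$ and $q^*_S(y)=Q^*(B)$. By the proof of Theorem 2(i), the forms (7) are independent at $(p^*,q^*)$. The observation proves the claim.

Fix $(p,q)$ in this set. Shift the grid by $\eta\in[0,\epsilon]^K$, with $\eta_j=0$ for the discrete controls. For small $\epsilon$, the shifted grids are disjoint, lie in the support, and still give independent forms. We can therefore choose $f_\eta,h_\eta\in\mathbb R^\Gamma$, continuous in $\eta$, such that for every grid stratum
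$$\frac{f_\eta(B)}{p_S(y+\eta_S)}-\frac{h_\eta(B)}{q_S(y+\eta_S)}=1_{\{S=\emptyset\}}. \tag{8}$$

Define bounded functions by $u(z+\eta)=f_\eta(z)/p(z+\eta)$ and $v(z+\eta)=h_\eta(z)/q(z+\eta)$, and set them to zero off the shifted grids. Consider
$$\mathbb E_P[u\mid X_S=x_S]-\mathbb E_Q[v\mid X_S=x_S].$$
If $x_S=y+\eta_S$, this is the integral of (8) over $\eta_{K\setminus S}$. For all other $x_S$ it is zero. So it vanishes for every nonempty $S$ and equals $\epsilon^{|K|}$ for $S=\emptyset$.

For any real $c$, subtract $cWu(X)$ from $Y_2(0)$ in group A and $cWv(X)$ in group B. The data are unchanged, and every nonempty control set stays valid. The gap moves by $c\,\epsilon^{|K|}$, so it is not identified. ∎

**Proof of Theorem 4.** We have $\sqrt n(\widehat\beta-\beta)\to N(0,\Sigma)$ in distribution, with $\Sigma$ block diagonal. One block is the multinomial covariance of the frequencies. The other is diagonal, with positive entries $\operatorname{Var}(Y_2-Y_1\mid g,e,x)/\Pr(g,e,x)$.

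The ranks of $M$ and $[M,M_\infty]$ are constant near a generic design. A smooth matrix function of constant rank has a smooth pseudo-inverse (Golub and Pereyra, 1973). So $M^+$ and $\Pi$ are smooth near $\beta$, and $\operatorname{rank}\widehat\Pi=\nu$ with probability tending to one.

For (i), identification gives $L_{\mathcal X}M^+M=L_{\mathcal X}$. Hence $\Delta=L_{\mathcal X}M^+\theta$, and the delta method applies.

For (ii), testability means $\nu\ge1$. Let $\dot\xi$ be the Jacobian of $\xi$ in $\beta$, and put $\Omega=\dot\xi\Sigma\dot\xi^\top$. The block of $\dot\xi$ for $\mu_\infty$ is $-\Pi M_\infty$, whose range is that of $\Pi$. Thus $\Pi\Omega\Pi$ is positive definite on this range.

The matrix $\widehat\Pi\widehat\Omega\widehat\Pi$ converges in probability to $\Pi\Omega\Pi$. With probability tending to one its rank is at most $\nu$, and hence exactly $\nu$. Its pseudo-inverse therefore converges as well; this is the rank condition of Andrews (1987).

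If $\xi\ne0$, then $J_n/n$ has a positive probability limit. If $\xi=0$, differentiating the identity $\xi=\Pi\xi$ gives $\dot\xi=\Pi\dot\xi$. Then $\Omega=\Pi\Omega\Pi$ has rank $\nu$, and $\sqrt n\,\widehat\xi\to N(0,\Omega)$. Hence $J_n\to\chi^2_\nu$. ∎

**Proof of Corollary 1.** Along a chain $N_{S_{i+1}}\ge2N_{S_i}$, so $N_{S_i}\le N_{S_{i+1}}-N_{S_i}$. Summing gives
$$s(\mathcal F)\le2N_{S_\ell}-N_{S_1}=2d(\mathcal F)-N_{\cap\mathcal F}. \tag{9}$$
Every subtable is a chain, so the partition into single columns minimizes (2). Thus $\rho(\mathcal F)=s(\mathcal F)$, and the table is not testable.

If $S_1\ne\emptyset$, adding $\emptyset$ gives another chain and so raises the rank. The gap is then not identified. Finally, $s(\mathcal F)=2N-1$ holds exactly when $S_\ell=[k]$, $S_1=\emptyset$, and (9) is an equality. The last condition says that $N_{S_{i+1}}=2N_{S_i}$ for all $i$. ∎

**Proof of Corollary 2.** In a partition of the table, one block contains $[k]$ and the sets $[k]\setminus\{j\}$, $j\notin T$, for some $T$. It contributes $2N-N_T$ to (2).

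Any other block has the form $\{[k]\setminus\{j\}:j\in V\}$ with $\emptyset\ne V\subseteq T$. Put $\pi=\prod_{j\in V}(1-1/m_j)$. This block has $d=N(1-\pi)$, so it contributes $2N(1-\pi)-N/N_V$.

If $\pi\le1/2$, this contribution is at least $N(1-1/N_V)\ge N_T-N_{T\setminus V}$. Merging the block into the first one does not increase the sum.

If $\pi>1/2$, then
$$\sum_{j\in V}1/m_j\le-\log\pi\le(1-\pi)/\pi<2(1-\pi).$$
The two ends are integer multiples of $1/N_V$. Hence $\sum_{j\in V}N/m_j\le2N(1-\pi)-N/N_V$, and splitting the block into single columns does not increase the sum.

It follows that
$$\rho(\mathcal F)=\min_T\Big\{2N-N_T+\sum_{j\in T}N/m_j\Big\},$$
which gives the stated dimension.

Here $s(\mathcal F)=N+\sum_jN/m_j$. So $\rho(\mathcal F)<s(\mathcal F)$ exactly when $\sum_{j\in U}1/m_j>1-1/N_U$ for some $U=[k]\setminus T$. By integrality this means $\sum_{j\in U}1/m_j\ge1$, which holds for some $U$ exactly when it holds for $U=[k]$.

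If all $m_j=m$, the dimension is $\max\{1,\,m^{k-1}(m-k)\}$. Since $k\ge2$, this equals one exactly when $k\ge m$. ∎

## Appendix B: An Example

Take two binary controls, coded 0 and 1, and let $H=x_1+x_2$. On the points $(00,01,10,11)$, let $P$ and $Q_\infty$ be uniform, $Q=(1,3,3,9)/16$ and $P_\infty=(1,3,3,1)/8$. Mean untreated trends are as follows.

| | $H=0$ | $H=1$ | $H=2$ |
|---|---|---|---|
| A, treated | 0 | 0 | 16 |
| A, never eligible | 0 | −8 | 0 |
| B, treated | 0 | 8 | 16 |
| B, never eligible | 0 | 0 | 0 |

### B.1 Which control sets are valid

Given both controls, the bias is $8H$ in each group. Given one control $X_j$, it is 6 in each group when $X_j=0$, and 14 in each group when $X_j=1$. Without controls, it is 10 in group A and 12 in group B. So the three nonempty control sets are valid and the empty set is not.

### B.2 Recovering the gap

Let $u=CATT(a,\cdot)=8+2H$ and $v=CATT(b,\cdot)=4H$. Then $ATT(a)=10$, $ATT(b)=6$ and $\Delta=4$.

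None of the usual estimands equals the gap. The unconditional triple difference is 2. Differencing the two groups' covariate-adjusted differences-in-differences gives 2 with one control and 0 with both. The reweighted estimand $\tau(S)$ is 5 with one control and 6 with both.

Now combine the columns. A stratum $B$ of a single control has two points, $x$ and $x'$, at which the other control equals 0 and 1. Validity gives
$$\theta_B-\tfrac12\big(\theta_{\{x\}}+\theta_{\{x'\}}\big)=\mathbb E_P[v\mid B]-\mathbb E_Q[v\mid B]=-\tfrac14\big(v(x')-v(x)\big).$$
The left side is observable and equals $-1$ in all four such strata. Hence $v$ is identified as $4H$ plus a constant. The constant cancels from the gap:
$$\Delta=\tau(\{1,2\})+\mathbb E_P[v]-\mathbb E_Q[v]=6+4\big(1-\tfrac32\big)=4 .$$
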